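# Chaos and the limits of inertia in locally competitive sparse coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally competitive algorithms (LCAs) with a hard threshold have been observed to code video more predictably than greedy methods. We determine when this predictability can be guaranteed, for any ideal threshold with a jump and any dictionary without parallel elements. If sign changes can make all lateral connections excitatory, then $n$ samples of the activity pattern have entropy $O(\log n)$, for every stimulus and an initial state uniform on a cube. For every other dictionary, including all that are more than 1.5 times overcomplete, some smooth periodic stimulus gives one node at least $(1-\varepsilon)n$ bits of entropy in $n$ periods, starting from a small cube around rest. At most one node is active at any time. The construction rests on a universality theorem: for an indecomposable overcomplete dictionary, the stimulus alone can approximate any orientation-preserving diffeomorphism of the null space, on a small region. For tight frames, no attractor can have a higher dimension than this space.

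## 1 Introduction

A sparse code for a changing stimulus is easier to interpret when its active set changes predictably. Rozell, Johnson, Baraniuk and Olshausen (2008) introduced LCAs partly for this purpose. An LCA carries its state from one frame to the next, and they found that the resulting *inertia* is strongest with a hard threshold. On a test video, the conditional entropy of its coefficient states was roughly half that of Matching Pursuit (MP).

It is natural to ask whether this observation can be strengthened to a guarantee. A simple test is a video played in a loop. Any deterministic frame-by-frame coder returns a periodic code, which has entropy rate zero. Since an LCA has symmetric weights and descends an energy for each fixed input, one might expect it to do as well.

We show that the answer depends only on the signs of the overlaps between dictionary elements. Suppose that the threshold has a jump and no two elements are parallel. Then some looped stimulus produces a positive entropy rate if and only if the network contains a cycle with an odd number of inhibitory connections. Three mutually inhibiting nodes suffice. The stimulus can be chosen so that every frame is a multiple of one dictionary element, which MP represents exactly in one step.

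This paper first shows that a stimulus can program the subthreshold state of a fixed network. Next, we bound the dimension of the state that the network retains, and show that chaos occurs for an open set of stimuli. Finally, we prove the entropy dichotomy.

Our stimuli are designed, and in general they contain brief, strong pulses. They limit worst-case guarantees and do not contradict the experiments on natural video. Small temporal variation is not by itself a remedy, however. For three nearly orthonormal elements, the same entropy arises from a stimulus that is nearly constant.

## 2 Background and related work

### 2.1 Locally competitive algorithms

Let $\Phi=[\phi_1,\dots,\phi_M]$ have unit-norm columns spanning $\mathbb R^N$. Put $G=\Phi^t\Phi$ and $W=I-G$, so that $W$ is symmetric with zero diagonal. **Throughout, no two elements are parallel**, meaning that $\mu=\max_{i\ne j}|G_{ij}|<1$. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors.

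With time measured in membrane time constants, the LCA is

$$\dot u=\Phi^ts(t)-u+Wa,\qquad a_m=T(u_m).\tag{1}$$

The ideal threshold with parameters $\lambda>0$ and $\alpha\in[0,1]$ is

$$T(u)=\begin{cases}0,&|u|\le\lambda,\\ u-\alpha\lambda\,\mathrm{sign}(u),&|u|>\lambda.\end{cases}$$

Its jump has size $J=(1-\alpha)\lambda$. The hard-thresholding LCA (HLCA) has $\alpha=0$, and the soft-thresholding LCA (SLCA) has $\alpha=1$. A solution is an absolutely continuous function satisfying (1) almost everywhere. The *coefficient state* of node $m$ is $\sigma_m=\mathrm{sign}(a_m)\in\{-1,0,1\}$.

The *overlap graph* joins $i\neq j$ when $G_{ij}\ne0$, and the edge is inhibitory when $G_{ij}>0$. The dictionary is *balanced* if replacing some elements by their negatives makes every $W_{ij}\ge0$. Otherwise it is *frustrated*. Frustration is equivalent to the presence of a cycle with an odd number of inhibitory edges (Harary, 1953). Since $T$ is odd, sign changes of the elements only change the signs of the corresponding state variables.

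### 2.2 Responses to time-varying stimuli

Balavoine et al. (2012) proved convergence results for LCAs with fixed inputs. For changing inputs, Balavoine et al. (2015) bounded the tracking error of the SLCA under restricted isometry assumptions.

The closest general result is due to Centorrino et al. (2023), who proved contractivity of symmetric networks with activation slopes in $[0,1]$. For a linearly independent dictionary, their result implies that every SLCA response to a periodic stimulus approaches the same periodic response.

Their choice of norm also limits the sensitivity of the SLCA for any dictionary. Let $\delta$ be the difference of two solutions. The coefficients differ by $S(t)\delta$, where $S$ is diagonal and $0\le S\le I$. With $y=(I+G^{1/2})^{-1}\delta$, equation (1) gives

$$\tfrac12\tfrac{d}{dt}|y|^2=-y^t(I-S)y-(G^{1/2}y)^tS(G^{1/2}y)\le0.$$

Hence

$$|\delta(t)|\le(1+\|\Phi\|)\,|\delta(0)|\qquad(\alpha=1).\tag{2}$$

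We will see that, for a frustrated dictionary, no such bound survives a jump of any positive size.

### 2.3 Other related work

Complicated dynamics are known when the interactions can be chosen. Smale (1976) embedded arbitrary dynamics in competitive systems, and Pires (2022) constructed a chaotic discrete-time Hopfield network. Sontag and Sussmann (1997) used inputs to steer a single state of a recurrent network.

Controlled flows can also produce or approximate diffeomorphisms (Agrachev and Caponigro, 2009; Li et al., 2023). In particular, Duan and Cai (2023) showed that affine fields and one suitable nonlinearity suffice. The second step of Appendix B.2 follows this line of argument. Our problem differs because the weights are prescribed and symmetric. Moreover, the input $\Phi^ts$ has no component in $\ker\Phi$, which is the space that we want to control.

We borrow three further ideas. Rapid forcing can reshape a nonlinearity, as in dithering (Zames and Shneydor, 1976). Indefinite quadratic forms can reduce the dimension of a dynamical system (Smith, 1986; Forni and Sepulchre, 2019). Order preservation restricts the typical behavior of cooperative systems (Hirsch, 1985).

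## 3 Programming an LCA through its stimulus

### 3.1 Pulse trains

A *pulse* on node $j$ is a stimulus $s=(c+\dot c)\phi_j$, where the scalar function $c$ is smooth and vanishes near both ends of its time interval. A pulse with $c=0$ is a *blank*.

Put $x=u-cGe_j$, which agrees with $u$ at both ends of the pulse. Then $\dot x=-x+Wa$. While no other node is active, $W_{jj}=0$ gives $x_j(t)=e^{-t}x_j(0)$, and therefore

$$x(t)=e^{-t}\left(x(0)+We_j\int_0^te^{\theta}\,T\big(c(\theta)+e^{-\theta}x_j(0)\big)\,d\theta\right).\tag{3}$$

If (3) keeps all other nodes strictly below threshold in absolute value, it is the unique solution.

The jump makes a pulse an adjustable amplifier. Changing $x_j(0)$ shifts the time at which node $j$ crosses threshold, and each crossing contributes a gain proportional to $J$ divided by the crossing speed.

A *pulse train* is a finite concatenation of pulses. It is *regular* on a compact set $K\subset(-\lambda,\lambda)^M$ if, for every initial state in $K$ and during every pulse,

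- the other nodes stay strictly below threshold; and
- the pulsed node meets threshold only with nonzero speed.

By (3), the map from initial to final state is then smooth near $K$. We call it the *end map*. A smooth map is *attainable on $K$* if it is a $C^1(K)$ limit of end maps of regular pulse trains.

### 3.2 A universality theorem

We now describe the subspaces that pulses can program. Let $D\ge0$ be diagonal, and suppose that the largest eigenvalue of $D^{1/2}WD^{1/2}$ is $1$, with multiplicity $d$. Let the columns of $U$ be an orthonormal basis of that eigenspace. Define

$$V=WD^{1/2}U,\qquad L=V^tD,$$

and let $v_j\in\mathbb R^d$ be the $j$th row of $V$. Since $D^{1/2}V=U$, we have

$$WDV=V,\qquad LWe_j=v_j,\qquad LV=\sum_jD_{jj}v_jv_j^t=I.\tag{4}$$

We call $(D,V)$ a *memory of dimension $d$* if the nonzero vectors $v_j$ with $D_{jj}>0$ cannot be divided into two nonempty, mutually orthogonal families. The matrix $L$ reads a value from the state, and $V$ writes one.

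**Theorem 1.** *Let $\alpha<1$, and let $(D,V)$ be a memory of dimension $d$. There is $r_1>0$, depending only on $\Phi,D,\lambda,\alpha$, with the following property. Let $\psi$ be any smooth orientation-preserving diffeomorphism of $\mathbb R^d$. Then*

$$x\mapsto V\psi(Lx)$$

*is attainable on every compact $K\subset(-\lambda,\lambda)^M$ on which $|\psi(Lx)|\le r_1$.*

The proof is in Appendices A and B. The radius $r_1$ does not shrink as the target becomes more complicated or the accuracy increases.

### 3.3 Special case: Overcomplete dictionaries

Call a dictionary *indecomposable* if it cannot be divided into two nonempty parts whose spans meet only in zero. This holds, for example, if $M>N$ and every $N$ elements are independent.

For an indecomposable overcomplete dictionary, take $D=I$. The columns of $V$ are then an orthonormal basis of $\ker\Phi$. If the $v_j$ split into two orthogonal families, the projector $VV^t$ would be block diagonal. Every linear dependence would then split between the two blocks, and the dictionary would be decomposable.

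Thus *Theorem 1 applies to the whole null space, with $d=M-N$*. The stimulus can prescribe an essentially arbitrary motion in the directions that receive no feedforward input.

### 3.4 Special case: Frustrated dictionaries

Overcompleteness is not required for a memory.

**Proposition 2.** *Every frustrated dictionary has a memory of dimension two. Every dictionary with $M>3N/2$ is frustrated.*

The proof is in Appendix C. The factor $3/2$ is sharp. Three vectors at mutual angles of $120^\circ$ in the plane are balanced, as is any orthogonal sum of such triples. For comparison, the experiments of Rozell et al. (2008) used $M/N\approx4$.

## 4 Properties of the driven system

### 4.1 Dimension of the retained state

For a broad class of dictionaries, the dimension in Section 3.3 cannot be increased. Let $\omega_{\min}$ and $\omega_{\max}$ be the extreme eigenvalues of $\Phi\Phi^t$. The condition $\omega_{\min}>1$ holds for every overcomplete tight frame.

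**Proposition 3.** *Suppose that $\omega_{\min}>1$, and let $\alpha\in[0,1]$. Let $\delta$ be the difference of two solutions with the same stimulus. Write $\delta=\delta_0+\delta_\perp$, with $\delta_0\in\ker\Phi$ and $\delta_\perp\perp\ker\Phi$. Then*

$$|\delta_\perp(t)|^2\le(\omega_{\max}-1)\left(|\delta_0(t)|^2+\frac{e^{-2t}|\delta(0)|^2}{\omega_{\min}-1}\right).$$

The proof is in Appendix D.1. Consider all solutions that are defined and bounded throughout the past. Sending the initial time to $-\infty$ shows that their states at a given time lie on a Lipschitz graph over a subset of $\ker\Phi$. In particular, a compact attractor of a periodically driven LCA, sampled once per period, has dimension at most $M-N$.

### 4.2 Robust sensitivity

A memory of dimension two is enough for uniformly hyperbolic chaos.

**Corollary 4.** *Let $\alpha<1$, and let the dictionary be frustrated. There are a period $P$, a nonempty $C^1$-open set of $P$-periodic stimuli, and a compact set $K$ with nonempty interior, with the following property. For each of these stimuli, the period map $F$ sends $K$ into its interior, and*

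$$\liminf_{n\to\infty}\frac1n\log\|DF^n(x)\|\ge\log2\qquad\text{for every }x\in K.$$

The proof is in Appendix D.2. The open set contains trigonometric polynomials, so the stimulus can be band-limited. By (2), the assumption $\alpha<1$ is necessary here and in Theorem 1.

### 4.3 Entropy of the coefficient states

#### 4.3.1 A dichotomy

We now pass from the internal state to the code. The stimulus is deterministic, and the only randomness is in the initial state.

**Theorem 5.** *Let $\alpha<1$.*

*(a) Suppose that the dictionary is balanced. Take any stimulus, an initial state uniform on any axis-parallel cube, and any measurable choice of solutions. The coefficient states of all $M$ nodes at any $n$ times have joint entropy at most*

$$M\log_2(6Mn).$$

*(b) Suppose that the dictionary is frustrated. There is a node $m$ with the following property. For every $\varepsilon\in(0,1)$, every $\Delta>0$ and every sufficiently small $\rho>0$, there is a smooth periodic stimulus such that, for $u(0)$ uniform on $[-\rho,\rho]^M$:*

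1. *Every frame is a multiple of one dictionary element. The solution is unique, and at most one node is active at any time.*
2. *Each period contains a window of length $\Delta$ in which $s=\lambda\phi_m$. Throughout the $k$th window, $\sigma_m$ has a constant value $X_k\in\{0,1\}$.*
3. *For every $n$ and every word $w\in\{0,1\}^n$,*

$$\Pr\big[(X_1,\dots,X_n)=w\big]\le2^{-(1-\varepsilon)n}.\tag{5}$$

*If the dictionary is indecomposable and $M\ge N+2$, any node can serve as $m$.*

The proof is in Appendices E.1 and E.2. By (5), the first $n$ windows carry at least $(1-\varepsilon)n$ bits, out of a possible $n$. The response is almost surely not eventually periodic. By the chain rule, the one-step conditional entropy $H(X_k\mid X_{k-1})$ also averages at least $1-\varepsilon$ in the long run.

Rozell et al. (2008) based their stability analysis on linear independence of the active elements and a limited switching rate. Our example has at most one active element and a bounded number of switches per period. These two properties therefore do not make the code predictable.

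#### 4.3.2 Nearly constant stimuli

Strong pulses are unnecessary when the overlaps are small and the nodes rest near threshold. Let $\mathbf 1=(1,1,1)^t$.

**Proposition 6.** *Fix $\lambda>0$, $\alpha<1$, $\varepsilon\in(0,1)$ and $\Delta>0$. Let $\Phi_\nu$ consist of three unit vectors in $\mathbb R^3$ with pairwise inner products $\nu/2$. There are a smooth periodic function $b(t)$ and a number $\rho>0$ such that the following holds for all sufficiently small $\nu>0$. Define the stimulus by*

$$\Phi_\nu^ts(t)=(1-\nu)\lambda\mathbf 1+\nu b(t),$$

*and take $u(0)$ uniform on $(1-\nu)\lambda\mathbf 1+\nu[-\rho,\rho]^3$. Then one node has a constant coefficient state $X_k$ on a window of length $\Delta$ in each period, and (5) holds.*

The proof is in Appendix E.3. The dictionary is within $O(\nu)$ of an orthonormal basis, and each time derivative of the stimulus is $O(\nu)$. The unpredictable coefficient nevertheless switches between $0$ and values of at least $J$.

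## 5 Conclusions and future work

A jump in the threshold lets an LCA amplify small differences in its state, and a frustrated cycle lets it fold them. We have shown that these two features allow a looped stimulus to produce an unpredictable code. Without the jump, sensitivity is bounded. Without frustration, the entropy rate is zero.

We have not bounded the period of our stimuli. It remains to find the largest entropy per unit time under given limits on stimulus amplitude and speed. We also leave open whether these effects occur for natural video, and how much of the universality persists for continuous thresholds with slopes greater than one.

## A Vector fields produced by pulses

We use the standard convergence of Euler's method, applied to an equation together with its variational equation.

**Product principle.** Let $X$ be a smooth vector field. Suppose that $F_h=\mathrm{id}+hX+O(h^2)$ in $C^1$ on a neighborhood of the trajectories of $X$ that start in a compact set $K$ and run for time $t$. Then $(F_{t/n})^n$ converges in $C^1(K)$ to the time-$t$ map of $X$.

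Composing two families of this form adds their vector fields.

**Lemma A.** *Let $J>0$ and $0<r\le(1-\mu)\lambda/4$. Let $g$ be smooth, with*

$$3\max|g|<J\min\{1,\min g'\}\quad\text{on }[-r,r].$$

*Fix a node $j$ and a compact $K\subset(-r,r)^M$. For small $h>0$, there is a pulse train, regular on $K$, whose end map is*

$$x+h\big(-x+g(x_j)We_j\big)+O(h^2)\quad\text{in }C^1(K).$$

*Proof.* First let $f$ be smooth, with $0<f<J\min\{1,f'\}$ on $[-r,r]$. Solve

$$Jq'+q=f,\qquad q(-r)=q_0,$$

where $q_0>0$ is small, and put $\ell=q'$. Since $q>0$, we have $\ell<f/J<\min\{1,f'\}$. Thus $J\ell'=f'-\ell>0$. For small $q_0$ we also have $r\ell(-r)>q_0$. In particular, $0<\ell<1$.

Choose a smooth function $c:(0,1)\to[0,\lambda+2r]$ with compact support such that

$$c\big(\tfrac12\pm\tfrac12\ell(\xi)\big)=\lambda-\xi\qquad(|\xi|\le r).$$

Between these two flanks take $c>\lambda+r$, and outside them take $c<\lambda-r$. Shape the central cap so that $\int(c-\lambda-r)_+=q_0$, which is possible because $0<q_0<r\ell(-r)$.

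The set where $c+\xi>\lambda$ has length $\ell(\xi)$. Consequently $\int(c+\xi-\lambda)_+=q(\xi)$, and

$$\int_0^1T(c(\theta)+\xi)\,d\theta=J\ell(\xi)+q(\xi)=f(\xi).$$

Apply the pulse $c(t/h)$ to node $j$. For small $h$, formula (3) keeps $x$ in $(-r,r)^M$. Every other node therefore satisfies

$$|u_i|<r+\mu(\lambda+2r)<\lambda.$$

With $\xi=x_j(0)$, the integral in (3) at time $h$ is

$$h\int_0^1e^{h\theta}\,T\big(c(\theta)+e^{-h\theta}\xi\big)\,d\theta.$$

At $h=0$ the two crossings are transversal, so they depend smoothly on $(\xi,h)$. The pulse is thus regular, and this expression is $hf(\xi)+O(h^2)$ in $C^1$. The pulse $-c(t/h)$ similarly produces $-f(-\xi)$ in place of $f(\xi)$.

Now put $C=2\max|g|$. Both $f_+(\xi)=C+g(\xi)$ and $f_-(\xi)=C-g(-\xi)$ satisfy the conditions on $f$. Use a positive pulse for $f_+$ and a negative pulse for $f_-$, each of duration $h/2$. The result follows from $\frac12(f_+(\xi)-f_-(-\xi))=g(\xi)$. ∎

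**Linear fields.** Let $\Lambda\ge0$ be diagonal with trace $\kappa>0$. The field $-x+W\Lambda x$ is a convex combination of the fields $-x+\kappa x_jWe_j$. Lemma A applies to each of them with

$$r=r(\Lambda)=\tfrac14\min\left\{(1-\mu)\lambda,\ \frac{J}{\max\{1,\kappa\}}\right\}.$$

By the product principle, $e^{t(W\Lambda-I)}$ is attainable on any compact set whose trajectories remain in $(-r,r)^M$ up to time $t$.

## B Universality

### B.1 Maps attainable at small scales

Let $\mathcal S$ consist of the smooth maps $\Psi:\mathbb R^M\to\mathbb R^M$ with the following property. For every compact $K$ and every $\epsilon>0$, and for all sufficiently small $\eta>0$, some pulse train is regular on $\eta K$ and has an end map $F$ with

$$\|\eta^{-1}F(\eta\,\cdot)-\Psi\|_{C^1(K)}<\epsilon.$$

This class is closed under composition and under $C^1$ convergence on compact sets to a smooth limit. It contains three kinds of maps.

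*Contractions.* Blanks give $x\mapsto e^{-t}x$.

*The projection $VL$.* By Appendix A, $e^{t(WD-I)}\in\mathcal S$. The matrices $WD$ and $D^{1/2}WD^{1/2}$ have the same characteristic polynomial. Hence the eigenvalue $1$ of $WD$ has algebraic multiplicity $d$, and all other eigenvalues are real and smaller. By (4), $V$ and $L$ provide dual bases of right and left eigenvectors. Thus

$$e^{t(WD-I)}\to VL\qquad(t\to\infty).\tag{6}$$

*Shears.* Let $g$ be smooth with $g'>0$. The trajectories of $-x+g(x_j)We_j$ from a compact set, over a bounded time, lie in some cube $(-R,R)^M$. For small $\eta$, Lemma A applies to $\eta g(\cdot/\eta)$ with $r=\eta R$. The flow of this field therefore belongs to $\mathcal S$. With $g/t$ in place of $g$, its time-$t$ map is

$$x\mapsto e^{-t}x+We_j\,\frac1t\int_0^te^{\theta-t}g(e^{-\theta}x_j)\,d\theta.$$

Letting $t\to0$ shows that $x\mapsto x+g(x_j)We_j$ belongs to $\mathcal S$.

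Define $\mathcal S_d=\{\psi:V\psi L\in\mathcal S\}$. Since $LV=I$, this class is also closed under composition and limits. Composing the preceding maps on both sides with $VL$ and using (4), we find that it contains

$$y\mapsto e^{-t}y\quad(t\ge0),\qquad y\mapsto y+g(\langle v_j,y\rangle)v_j\quad(g'>0).\tag{7}$$

### B.2 Generating all diffeomorphisms

Call a smooth field $X$ on $\mathbb R^d$ *available* if $\mathcal S_d$ contains maps $\mathrm{id}+hX+O(h^2)$, in $C^1$ on compact sets, as $h\downarrow0$. Nonnegative combinations of available fields are available. By the product principle, the forward flow of a complete available field lies in $\mathcal S_d$. In this subsection we use only indices with $D_{jj}>0$.

*Step 1: Linear maps.* Put $P_j=v_jv_j^t$. By (7), the linear fields $-I$ and $P_j$ are available. By (4), so is

$$-D_{jj}P_j=-I+\sum_{i\ne j}D_{ii}P_i.$$

The invertible matrices that belong to $\mathcal S_d$ together with their inverses form a closed subgroup of $GL_d$. Its Lie algebra $\mathfrak h$ therefore contains every $P_j$.

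For vectors $p$ and $q$,

$$[pp^t,qq^t]=\langle p,q\rangle(pq^t-qp^t),$$

$$[pp^t,\ pq^t-qp^t]=|p|^2(pq^t+qp^t)-2\langle p,q\rangle pp^t.$$

Hence, if $pp^t,qq^t\in\mathfrak h$ and $\langle p,q\rangle\ne0$, then $pq^t,qp^t\in\mathfrak h$.

Let $E$ be a nonzero subspace spanned by some of the $v_j$, such that $pq^t\in\mathfrak h$ for all $p,q\in E$. The line through a nonzero $v_j$ is one example. The $v_j$ span $\mathbb R^d$ by (4). So if $E\ne\mathbb R^d$, the definition of a memory gives a vector $v_j\notin E$ that is not orthogonal to $E$. The vectors $p\in E$ with $\langle p,v_j\rangle\ne0$ span $E$. Thus $E+\mathbb Rv_j$ has the same property as $E$.

By induction, $\mathfrak h$ contains all matrices. It follows that $\mathcal S_d$ contains every matrix of positive determinant.

*Step 2: Nonlinear maps.* Fix a nonzero $v=v_j$, and let $g$ be smooth with bounded derivative. For large $C$, the function $g(\xi)+C\xi$ has positive derivative. Since $-CP_j$ is available, (7) shows that $g(\langle v,y\rangle)v$ is available.

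Suppose that $\langle p,q\rangle\ne0$. Some matrix of positive determinant sends $v^\perp$ to $p^\perp$ and $v$ to $\pm q$. Conjugating by it, and absorbing scalars into $g$, shows that every field $g(\langle p,y\rangle)q$ is available. For fixed $p\ne0$, sums remove the restriction on $q$. All trigonometric polynomial fields are therefore available, and their flows lie in $\mathcal S_d$.

Every orientation-preserving diffeomorphism $\psi$ of $\mathbb R^d$ is smoothly isotopic to the identity (Milnor, 1965, §6). It is thus the time-one map of a smooth time-dependent field. Near the trajectories from a given compact set, approximate this field in the spatial $C^1$ norm by one that is piecewise constant in time and a trigonometric polynomial in space. By Gronwall's inequality, the time-one maps converge in $C^1$. Hence $\psi\in\mathcal S_d$.

### B.3 Returning to a fixed scale

By (6), $B=\sup_{t\ge0}\|e^{t(WD-I)}\|$ is finite. Put $r=r(2D)$ and $r_1=r/(2\|V\|)$. Let $K$ and $\psi$ be as in Theorem 1, and let $0<\epsilon<r/(4B)$.

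A blank of duration $t_*=\log(1/\eta)$ sends $x\in K$ to $\eta x$. For small $\eta$, Appendix B.2 gives a regular pulse train that sends this state to

$$\eta\big(V\psi(Lx)+\zeta(x)\big),\qquad\|\zeta\|_{C^1(K)}<\epsilon.$$

Now apply the linear flow $e^{t(2WD-I)}=e^te^{2t(WD-I)}$. At time $t\le t_*$, the state is

$$\eta e^t\big(V\psi(Lx)+e^{2t(WD-I)}\zeta(x)\big).$$

Its norm is at most $3r/4$, so Appendix A allows us to approximate this flow as closely as we wish. At time $t_*$, the displayed map is within $B\epsilon$ of $V\psi L$ in $C^1(K)$. This proves Theorem 1. ∎

## C Memories in frustrated dictionaries

Take a shortest cycle with an odd number of inhibitory edges. It has no chord, since a chord would produce a shorter such cycle. Label its nodes $1,\dots,n$, where $n\ge3$. After sign changes,

$$W_{j,j+1}=w_j>0\quad(j<n),\qquad W_{n,1}=-w_n<0.$$

We first choose angles $\gamma_j>0$ with sum $\pi$, and numbers $z_j>0$, such that

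$$w_jz_jz_{j+1}\sin\gamma_j=1,\qquad z_{n+1}=z_1.$$

These are linear equations for $\log z_j$. For odd $n$ they are always solvable. For even $n$ they are solvable exactly when

$$\sum_j(-1)^j\log(w_j\sin\gamma_j)=0.$$

This sum tends to $+\infty$ when $\gamma_1$ alone tends to zero, and to $-\infty$ when $\gamma_2$ alone does. Suitable angles therefore exist by continuity.

Set $D_{jj}=0$ off the cycle. On the cycle, put

$$D_{jj}=\frac{z_j^2}{\cot\gamma_{j-1}+\cot\gamma_j},\qquad\gamma_0=\gamma_n.$$

These entries are positive because $\gamma_{j-1}+\gamma_j<\pi$. Restrict the matrices to the cycle, and write $x_j=z_j\xi_j$ and $\xi_{n+1}=-\xi_1$. Then

$$x^t(D^{-1}-W)x=\sum_{j=1}^n\frac{(\xi_j^2+\xi_{j+1}^2)\cos\gamma_j-2\xi_j\xi_{j+1}}{\sin\gamma_j}.\tag{8}$$

Put $\theta_j=\gamma_1+\dots+\gamma_{j-1}$. Let $h$ satisfy $h(\theta_j)=\xi_j$ and solve $h''+h=0$ between consecutive points. Integration by parts identifies (8) with $\int_0^\pi(h'^2-h^2)$.

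Since $h(\pi)=-h(0)$, the antiperiodic extension of $h$ has only odd Fourier frequencies. The integral is therefore nonnegative, and it vanishes exactly for combinations of $\cos\theta$ and $\sin\theta$. Hence $D^{1/2}WD^{1/2}$ has largest eigenvalue $1$, with multiplicity two.

On the cycle, the columns of $V=D^{-1/2}U$ are a basis for the kernel of (8). So the $v_j$ are the images of $z_j(\cos\theta_j,\sin\theta_j)$ under one invertible matrix. They are at least three pairwise nonparallel vectors in the plane, and cannot split into two orthogonal families. Thus $(D,V)$ is a memory.

For the second assertion, suppose that the dictionary is balanced, and arrange that $W\ge0$ entrywise. The components of the overlap graph span mutually orthogonal subspaces. On each component, the largest eigenvalue of $W$ is simple by the Perron–Frobenius theorem. It is at most $1$, because $G$ is positive semidefinite. So each component has nullity at most one.

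A component of nullity one has rank at least two, since $\mu<1$. Its size is therefore at most $3/2$ times its rank. Summing over components gives $M\le3N/2$. This proves Proposition 2. ∎

## D Dimension and sensitivity

### D.1 The dimension bound

The matrix $W$ is the identity on $\ker\Phi$. On the orthogonal complement, its eigenvalues lie in $[1-\omega_{\max},1-\omega_{\min}]$, so $W$ is invertible. Put $Q=\delta^tW^{-1}\delta$, where $\delta=u-\tilde u$. Since $T$ is nondecreasing,

$$\dot Q=-2Q+2\langle u-\tilde u,\ T(u)-T(\tilde u)\rangle\ge-2Q.$$

It follows that

$$|\delta_0(t)|^2-\frac{|\delta_\perp(t)|^2}{\omega_{\max}-1}\ \ge\ Q(t)\ \ge\ e^{-2t}Q(0)\ \ge\ -\frac{e^{-2t}|\delta(0)|^2}{\omega_{\min}-1}.$$

This proves Proposition 3. ∎

### D.2 An open set of chaotic stimuli

Plykin (1974) constructed a hyperbolic attractor in the plane with one expanding direction. Passing to a high even iterate gives a smooth orientation-preserving diffeomorphism $\psi$ of $\mathbb R^2$ and a compact set $\Omega$ with the following properties:

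- $\psi(\Omega)\subset\operatorname{int}\Omega$;
- there is a continuous field of closed cones $\mathcal C(y)$ on $\Omega$, which $D\psi$ maps strictly into itself and stretches by a factor greater than $2$.

Take the memory from Proposition 2, and conjugate $\psi$ by a dilation so that $\Omega$ is small. For small $\rho$, Theorem 1 applies on

$$K=\{x:Lx\in\Omega,\ |x-VLx|\le\rho\}.$$

At $x\in K$, use the cone

$$\{p:Lp\in\mathcal C(Lx),\ |p-VLp|\le|Lp|\}.$$

The map $V\psi L$ sends $K$ into its interior. Its derivative preserves these cones strictly and more than doubles $|Lp|$ on them. By compactness, the same holds for every map that is sufficiently close in $C^1(K)$. Each such map satisfies the conclusion of Corollary 4.

Theorem 1 supplies a regular pulse train with such an end map, and we repeat it periodically. In one period, each solution from $K$ crosses threshold finitely often, one node at a time and with nonzero speed. The speed is the same on both sides of a crossing because $W_{jj}=0$. By the implicit function theorem, the crossings persist under $C^1$-small changes of the stimulus, and the end map varies continuously in $C^1(K)$. This gives the open set. ∎

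## E Entropy

### E.1 Balanced dictionaries

Arrange that $W\ge0$ entrywise. Suppose that the difference $\delta$ of two solutions is initially positive in every coordinate. As long as this remains true, $\dot\delta\ge-\delta$. Hence $\delta(t)\ge e^{-t}\delta(0)>0$ for all $t$. So a strict increase in all initial coordinates cannot decrease any $\sigma_m(t)$. This argument does not require uniqueness of solutions.

Divide the initial cube into $k^M$ equal open cells, where $k=2Mn$, and ignore their boundaries. The cells form at most $Mk^{M-1}$ chains in the direction $(1,\dots,1)$.

Fix $m$ and $t$. Since $\sigma_m(t)$ has three ordered values, it is nonconstant on at most two cells of each chain. These cells have total probability at most $2M/k=1/n$. The entropy of $\sigma_m(t)$ given the initial cell is thus at most $(\log_23)/n$.

There are $Mn$ symbols, and the cell has entropy $M\log_2k$. Their joint entropy is at most

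$$M\log_2k+M\log_23=M\log_2(6Mn).$$

This proves Theorem 5(a). ∎

### E.2 Frustrated dictionaries

Take a memory of dimension $d\ge2$ and a node $m$ with $v_m\ne0$. Proposition 2 provides one. For an indecomposable dictionary with $M\ge N+2$, we may instead use the null space. Every $v_m$ is then nonzero, since every element lies in the span of the others.

Put $A=1+2\|V\|/|v_m|$. Let $\rho$ satisfy $A\rho<\lambda$ and $2\rho/|v_m|\le r_1$. Define the box

$$\mathcal B=\{x:|x_m|\le\rho,\ \|x\|_\infty\le A\rho\},$$

which contains the initial cube. Fix $\beta=2^{1-\varepsilon}<\beta'<2$.

One period will cut $\mathcal B$ along $x_m=0$ and then stretch each half across $\mathcal B$, as in the baker's map.

*Step 1: Cutting.* Fix $P_0>\Delta+2$. Choose a smooth function $\Xi$ on $[1,P_0-1]$ that, in order,

- decreases from $2\rho$ to $0$;
- stays at $0$ for time $\Delta$;
- decreases to $-2\rho$; and
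- increases to $2\rho$.

Require $\Xi'\ne0$ wherever $0<|\Xi|\le\rho$. For small $\eta$, put $c(t)=\lambda-\eta e^{-t}\Xi(t)$ on this interval. Extend $c$ smoothly to have compact support in $(0,P_0)$, with $0\le c<\lambda-\eta\rho e^{-t}$ on the added parts.

Starting from $x\in\mathcal B$, apply a blank of duration $\log(1/\eta)$, and then apply this pulse to node $m$. By (3), the node is active exactly when $\Xi(t)<x_m$, and its coefficient is then $J+\eta e^{-t}(x_m-\Xi(t))$. For $i\ne m$,

$$u_i(t)=G_{im}\left(c(t)-\int_0^te^{\theta-t}a_m(\theta)\,d\theta\right)+O(\eta).$$

Both terms in parentheses lie in $[0,\lambda+O(\eta)]$. Hence $|u_i|\le\mu\lambda+O(\eta)<\lambda$, and (3) is the unique solution. In the window where $\Xi$ stays at zero, the stimulus is $\lambda\phi_m$. The node is active throughout this window if $x_m>0$, and inactive throughout otherwise.

The end map of the blank and the pulse is

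$$C_\eta(x)=\eta e^{-P_0}x+f_\eta(x_m)We_m,$$

where

$$f_\eta(\xi)=f(\xi)+\eta e^{-P_0}\int(\xi-\Xi(t))_+\,dt,\qquad f(\xi)=J\int_{\{\Xi<\xi\}}e^{t-P_0}\,dt.\tag{9}$$

On $[-\rho,\rho]$, the function $f$ is increasing, takes values in $[0,\lambda)$, and jumps at zero. Away from zero it is smooth, and

$$f_\eta'(\xi)\ge f'(\xi)=J\sum_{\Xi(t)=\xi}\frac{e^{t-P_0}}{|\Xi'(t)|}\ge c_0>0.\tag{10}$$

Here $c_0$ is independent of $\eta$. We will not need an upper bound on $f'$.

*Step 2: Returning both halves.* The intervals

$$I_-=[f(-\rho),f(0)],\qquad I_+=[f(0+),f(\rho)]$$

are disjoint. On the interior of each, $(f^{-1})'$ is bounded and continuous, with integral $\rho$. So $\beta'(f^{-1})'$ has a smooth positive majorant on each interval whose integral is less than $2\rho$. Integrating and interpolating gives a smooth function $\chi:\mathbb R\to\mathbb R$ with

$$\chi(I_\pm)\subset(-\rho,\rho),\qquad\chi'>0\text{ on }I_\pm,\qquad(\chi\circ f)'\ge\beta'\text{ on }[-\rho,\rho]\setminus\{0\}.\tag{11}$$

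The function $\chi$ is not monotone, so we use a second dimension to realize it. Choose $q\perp v_m$ with $|q|=\rho/(\lambda|v_m|)$. Compose a matrix of positive determinant sending $v_m$ to $q$ with the shear

$$y\mapsto y+\chi\!\left(\frac{\langle q,y\rangle}{|q|^2}\right)\frac{v_m}{|v_m|^2}.$$

The result is an orientation-preserving diffeomorphism $\psi$ with

$$\psi(zv_m)=zq+\chi(z)\frac{v_m}{|v_m|^2}.$$

Put $\Gamma(z)=V\psi(zv_m)$. Its $m$th coordinate is $\chi(z)$. For $z\in I_\pm$ we have $|\psi(zv_m)|<2\rho/|v_m|\le r_1$, and $\Gamma(z)\in\operatorname{int}\mathcal B$. By (4), the map $V\psi L$ sends $zWe_m$ to $\Gamma(z)$.

Theorem 1 therefore applies on a compact neighborhood of $\{zWe_m:z\in I_\pm\}$. Let $R$ be the end map of a regular pulse train approximating $V\psi L$ there, with $C^1$ error $\epsilon_1$. One period consists of Step 1 followed by this train, so the period map is $F=R\circ C_\eta$.

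For small $\eta$ and $\epsilon_1$, we have $F(\mathcal B)\subset\mathcal B$. This proves assertions 1 and 2, with $X_k=1$ exactly when $(F^{k-1}x)_m>0$.

*Step 3: Expansion.* Let

$$\kappa=2\,\frac{\max|\Gamma'|}{\min\chi'}\ge2,$$

with extrema taken over $I_-\cup I_+$. Consider tangent vectors in the cone $|p|\le\kappa p_m$, which contains $e_m$. For $x\in\mathcal B$ with $x_m\ne0$, inequality (10) gives

$$DC_\eta(x)p=f_\eta'(x_m)\,p_m\,\big(We_m+O(\eta)\big).$$

Consequently,

$$DF(x)p=f_\eta'(x_m)\,p_m\,\big(\Gamma'(f(x_m))+o(1)\big),$$

uniformly in $x$ and $p$ as $\eta,\epsilon_1\to0$. Fix these parameters sufficiently small. By the choice of $\kappa$, the cone is invariant. By (10) and (11),

$$(DF(x)p)_m\ge\beta p_m.\tag{12}$$

*Step 4: Probability of a word.* Fix all initial coordinates except $x_m\in(-\rho,\rho)$. Prescribe strict signs for $(F^kx)_m$ for $0\le k<n$. We claim that the values of $x_m$ with these signs form an open interval, possibly empty, on which $(F^nx)_m$ is $C^1$ with derivative at least $\beta^n$.

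This is clear for $n=0$. Suppose that it holds for $n$. The function $(F^nx)_m$ is strictly increasing on the interval, so prescribing its sign selects a subinterval and discards at most one boundary point. Cone invariance and (12) then give the claim for $n+1$.

Since $|(F^nx)_m|\le\rho$, each interval has length at most $2\rho\beta^{-n}$. Only finitely many points have been discarded. Integrating over the other initial coordinates gives (5) and proves Theorem 5(b). ∎

### E.3 Nearly constant stimuli

Let $W_*$ be the weight matrix for three elements with pairwise inner products $1/2$. This dictionary is frustrated, and the weight matrix of $\Phi_\nu$ is $\nu W_*$. Substitute $u=(1-\nu)\lambda\mathbf 1+\nu w$. As long as every $u_j>-\lambda$, equation (1) becomes

$$\dot w=b(t)-w+W_*T_\nu(w),\qquad T_\nu(\xi)=\big(J+\nu(\xi-\lambda)\big)\mathbf 1_{\{\xi>\lambda\}}.\tag{13}$$

Any drive $b$ is allowed because $\Phi_\nu$ is invertible.

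First take $\nu=0$ in (13). Lemma A remains valid with two changes to its proof. For a positive pulse, choose $\ell=f/J$; the area of the cap is now irrelevant. To avoid negative pulses, apply $f_+=g+C$ for time $h$, and then apply a smooth compactly supported drive of duration $h^2$ and integral $-hCW_*e_j$. This drive has a fixed direction and keeps every node below threshold. The combined end map has the expansion stated in Lemma A.

Appendix B uses only Lemma A and blanks. So Theorem 1 holds for (13) with $\nu=0$, if these additional drives are allowed in a train. Use it to construct the returning train of Appendix E.2, and keep that train fixed. Its crossings are transversal, so by (3) it remains regular for small $\nu$, and its end map depends continuously on $\nu$ in $C^1$.

For the cutting pulse, the only change is a factor $\nu$ in the second term of $f_\eta$ in (9). All estimates for this pulse hold uniformly for $\nu\in[0,1]$. Steps 2–4 therefore apply to one fixed periodic drive $b$ for all sufficiently small $\nu$.

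The resulting solutions $w$ are uniformly bounded, so $u_j>-\lambda$ for small $\nu$. This justifies (13) and proves Proposition 6. ∎
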